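# Bayesian Networks Specified Without Negation: Approximate Inference, Evidence, and Almost-PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the combined complexity of additively approximate inference in relational Bayesian networks whose domain size is written in binary. For the description logic $\mathcal{EL}$, with no evidence or with positive evidence, the problem is complete for the promise version of Almost-PSPACE, that is, polynomial space with a random oracle. Without evidence the same class captures all of first-order logic, so conjunction and existential restriction alone are as hard as the full language. Negative evidence makes $\mathcal{EL}$ $\mathsf{NEXP}$-hard. These lower bounds use exponentially small probabilities. When every role has probability zero or at least inverse polynomial, the problem without evidence for the larger logic $\mathcal{ALC}$ is complete for promise $\mathsf{BPP}^{\mathsf{NP}}$.

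## Introduction

A relational Bayesian network describes a population through a few probabilistic assessments and logical definitions. Cozman and Mauá (2015) classified inference in such networks by the language of the definitions, and two of their findings prompt this paper. First, propositional networks built from conjunction are tractable under positive evidence and $\#\mathsf P$-hard under negative evidence. Second, when the domain size $N$ is written in binary, monadic logic and $\mathcal{ALC}$ are hard for exponential-time counting.

The second finding concerns exact answers, which may have exponentially many digits. Suppose we only want to know whether a probability is high or low. For propositional networks this is easy without evidence, by sampling (Henrion 1988), and $\mathsf{NP}$-hard with evidence (Dagum and Luby 1993). With $N$ in binary, however, a single sample is exponentially large. What does a rough answer cost then? And does it still help to give up negation, in the network or in the evidence?

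We show that the cost without evidence is given exactly by polynomial space with a random oracle, the class behind Almost-PSPACE (Book, Vollmer, and Wagner 1998). Giving up negation in the network does not help: networks in $\mathcal{EL}$, which has no negation, disjunction or universal quantifier, are already complete for this class. Giving up negation in the evidence does help, unless the class contains $\mathsf{NEXP}$. Positive evidence keeps $\mathcal{EL}$ inside the class, while negative evidence makes it $\mathsf{NEXP}$-hard. We also show that $\mathcal{ALC}$ without evidence drops to $\mathsf{BPP}^{\mathsf{NP}}$ when roles are dense.

The closest earlier results show that exact threshold inference with binary $N$ is $\mathsf{PEXP}$-complete for $\mathcal{ALC}$ and for first-order logic (Cozman and Polastro 2009; Cozman and Mauá 2018). Jaeger (2015) obtains lower bounds for approximate inference by imposing hard constraints, and Bednarczyk (2019) recovers negation in a statistical version of $\mathcal{EL}$ from constraints on proportions. Our main lower bound has no constraints at its disposal, and must find all its structure in independent coin tosses. Shelah and Spencer (1988) found structure in sparse random graphs using full first-order logic; here only conjunction and existential restriction are available.

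The paper is organized as follows. After reviewing some concepts, we give the upper bounds and treat monadic logic as a first example. We then prove the lower bound for $\mathcal{EL}$, and finally examine negative evidence and dense roles.

## Basic Concepts

We adopt the specification scheme of Cozman and Mauá (2015). A *network* is a finite list of relations. Each relation is either a *root*, with an assessment $\mathbb P(r(x_1,\dots,x_k)=1)=\alpha$ for a rational $\alpha$, or is *defined* by a formula over earlier relations. The domain is $\{1,\dots,N\}$. Ground atoms of roots are independent, and they determine all other atoms. An *assignment* gives a value to a ground atom, and is *positive* if that value is true. Evidence is a set of assignments. Throughout, $N$ and all assessments are written in binary.

The language $\mathsf{FFFOL}$ is function-free first-order logic, and $\mathsf{MF}$ is its monadic fragment. In description logics, relations are unary or binary, and the binary ones are roots, called *roles*. We call $y$ a *successor* of $x$ when $r(x,y)$ holds, and write $\exists r.C$ for $\exists y: r(x,y)\wedge C(y)$. The language $\mathsf{EL}$ has conjunction and $\exists r.C$, and $\mathsf{ALC}$ adds negation. The language $\mathsf{DLDiet}$ has conjunction, negation and only the unqualified $\exists y:r(x,y)$. We nest formulas freely, as subformulas can be named. We identify a unary relation with the set of elements that satisfy it.

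Denote by $\mathsf{APX}(\mathcal L)$ the following promise problem. The input is a network in $\mathcal L$, a domain size $N$, an assignment $Q$, and evidence $\mathbf E$ with $\mathbb P(\mathbf E)>0$. The task is to distinguish
$$\mathbb P(Q|\mathbf E)\ge 2/3\qquad\text{from}\qquad \mathbb P(Q|\mathbf E)\le 1/3 .$$
We write $\mathsf{APX}^+(\mathcal L)$ when evidence is positive, and $\mathsf{APX}^0(\mathcal L)$ when there is none. All classes below are classes of promise problems, and reductions are polynomial-time many-one.

A problem is in $\mathsf{AlmostPSPACE}$ if a deterministic polynomial-space oracle machine answers each promised input correctly with probability at least $2/3$, over a uniformly random oracle $R$. The query tape counts toward the space bound. Thus the machine has exponentially many random bits *and may reread them*. The languages in this class are those that lie in $\mathsf{PSPACE}^R$ for almost every $R$ (Book, Vollmer, and Wagner 1998). Clearly $\mathsf{PSPACE}\subseteq\mathsf{AlmostPSPACE}\subseteq\mathsf{BPEXP}$. A random oracle does not enlarge the polynomial hierarchy in this sense (Nisan and Wigderson 1994), but to our knowledge the same question for $\mathsf{PSPACE}$ is open.

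"Up to error $\varepsilon$" means within total variation distance $\varepsilon$. We use two standard facts.

- **(P1)** Poisson laws with means $\theta$ and $\theta'$ agree up to error $|\theta-\theta'|$.
- **(P2)** Suppose $N$ elements fall independently and identically into disjoint cells of total probability $q$. Up to error $Nq^2$, the cell counts are independent Poisson variables with the same means (Le Cam 1960).

## Sampling in Polynomial Space

A sampled world need not be stored, because the oracle can hold it.

**Theorem 1** *Given an $\mathsf{FFFOL}$ network, $N$, $Q$, $\mathbf E$, and $b$ in unary with $\mathbb P(\mathbf E)\ge2^{-b}$, a polynomial-space machine with a random oracle computes $\mathbb P(Q|\mathbf E)$ to within $2^{-b}$, with probability at least $2/3$.*

*Proof.* Consider $2^{4b+12}$ independent worlds. Together they have exponentially many ground root atoms. Give each atom its own polynomially long block of oracle bits, long enough to reproduce the joint law up to error $1/10$. Any ground atom of any world can then be evaluated in polynomial space by recursion on the definitions.

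Count the worlds that satisfy $\mathbf E$, and those that satisfy $Q$ and $\mathbf E$. By Chebyshev's inequality, each frequency is within $2^{-2b-3}$ of its mean except with probability $2^{-8}$. In that case their ratio is within $2^{-b-1}$ of $\mathbb P(Q|\mathbf E)$. □

In $\mathsf{EL}$, positive evidence always meets this hypothesis.

**Proposition 1** *In an $\mathsf{EL}$ network, positive evidence has probability either $0$ or at least $2^{-b}$, for some $b$ polynomial in the input size.*

*Proof.* Let $D_0$ be the set of elements named in $\mathbf E$. Let $G$ be the event that every root atom over $D_0$ with a nonzero assessment is true. There are polynomially many such atoms, so $\mathbb P(G)\ge2^{-b}$ for a polynomial $b$.

Suppose a world $\omega$ of positive probability satisfies $\mathbf E$, and let $\omega'\in G$. Take any map $h$ from the domain to $D_0$ that fixes $D_0$. It sends root atoms true in $\omega$ to atoms true in $\omega'$. By induction on the definitions, $C(x)$ in $\omega$ implies $C(h(x))$ in $\omega'$. Hence $G$ implies $\mathbf E$. □

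So $\mathsf{APX}^0(\mathsf{FFFOL})$ and $\mathsf{APX}^+(\mathsf{EL})$ belong to $\mathsf{AlmostPSPACE}$.

**A normal form** An *oracle formula* is an expression
$$\Phi(R)=Q_1z_1\dots Q_nz_n:\mathrm{leaf}(z),$$
where each $Q_j$ is $\exists$ or $\forall$, and a given Boolean circuit maps $z\in\{0,1\}^n$ to one of $0$, $1$, $R(a)$ or $\neg R(a)$, with $a\in\{0,1\}^\kappa$ and $\kappa\ge1$. The formula is *positive* if $\neg R(a)$ never occurs. Any alternating polynomial-time procedure whose branches make at most one query, as their last step, can be written in this form.

The next lemma uses the pseudo-complements of Berkowitz (1982). Karakostas, Kinne, and van Melkebeek (2012) use the same idea to reduce general derandomization to the monotone case.

**Lemma 1** *Fix a problem in $\mathsf{AlmostPSPACE}$. Each instance can be mapped in polynomial time to a positive oracle formula that is true with probability at least $0.99$ on yes-instances and at most $0.01$ on no-instances.*

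*Proof.* Apply the recursion of Savitch (1970) to the machine: guess a middle configuration, and universally choose one half of the computation. Each branch ends by checking one transition, which depends on at most one oracle bit. This gives an oracle formula $f$ on $m=2^\kappa$ bits that agrees with the machine.

Alternation can verify, without negation, that at least $t$ of the values $g(i)$ in a dyadic interval equal $1$. Guess how $t$ splits between the two halves, and universally choose a half. Each branch ends with at most one call to $g$.

Let $M=16m^2$, and apply $f$ to the first $m$ bits of $x\in\{0,1\}^M$. Write $|x|$ for the number of ones. Obtain $f'$ by replacing each leaf $\neg x_i$ with the test "at least $M/2$ of the other bits are $1$". When $|x|=M/2$ we have $f'(x)=f(x)$. Now set
$$g(x)=[\,|x|>M/2\,]\vee\big([\,|x|\ge M/2\,]\wedge f'(x)\big).$$
This formula is positive, and $\mathbb E[g]=\tfrac12+\pi(\bar f-\tfrac12)$. Here $\pi=\mathbb P(|x|=M/2)\ge1/(2M)$, and $\bar f$ is the mean of $f$ given $|x|=M/2$.

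Under that condition the first $m$ bits are uniform up to error $m^2/(2M)=1/32$, by comparing sampling with and without replacement. So $\bar f$ is at least $1/8$ away from $1/2$, and $\mathbb E[g]$ is at least $1/(16M)$ away, both on the correct side. Take the majority of $g$ over $2^{13}M^2$ disjoint blocks of oracle bits, again by the counting procedure. By Chebyshev's inequality it errs with probability at most $2^{-7}$. □

With negation and many variables, a lower bound now comes quickly.

**Theorem 2** *$\mathsf{APX}^0(\mathsf{MF})$ and $\mathsf{APX}^0(\mathsf{FFFOL})$ are $\mathsf{AlmostPSPACE}$-complete.*

*Proof.* Membership is Theorem 1. For hardness, take $\Phi$ from Lemma 1 and a rational $\lambda$ within $2^{-\kappa-10}$ of $\ln2$. Use unary roots $B,A_1,\dots,A_\kappa$ of probability $1/2$ and a root $S$ of probability $\lambda2^\kappa/N$, where $N=4^{\kappa+10}$.

Let $R(a)$ say that some element of $S$ has $A$-values $a$. By (P2), $R$ is uniform up to error $1/100$. Except with probability $2^{1-N}$, both $B$ and its complement are nonempty. So a quantified bit can be represented by a quantified element $y$, with value $B(y)$. Represent in this way the bits $z_j$ and, existentially, the wires of the leaf circuit. This expresses $\Phi(R)$ in $\mathsf{MF}$. □

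## Networks Without Negation

To do the same in $\mathsf{EL}$, we must grow the evaluation tree of $\Phi$ inside a random graph. The substitute for negation is that a sufficiently rare pattern occurs nowhere in a finite population.

**Tables and layers** A *table* is a unary relation $V$, whose elements are its *rows*, together with unary relations called *labels*. We build each table from the previous one, using a fresh unary root $W$ and a fresh role $r$.

**Lemma 2** *Let $k\ge1$, $\rho>0$, $\mathbb P(r)=p$ and $\mathbb P(W)=\rho/(Np^k)\le1$. Condition on the earlier relations, and suppose $|V|\le M$. Up to error*
$$2\rho pM^{k+1}+\rho^2M^{2k}/N,$$
*no element of $W$ has more than $k$ successors in $V$, and each $k$-element subset of $V$ is the set of successors in $V$ of a $\mathrm{Poisson}(\rho)$ number of elements of $W$, independently over subsets.*

*Proof.* The expected number of elements of $W$ with more than $k$ successors in $V$ is at most $N\,\mathbb P(W)(pM)^{k+1}=\rho pM^{k+1}$. Each element independently lies in $W$ and has a given $k$-subset as its successor set with probability $(\rho/N)(1-p)^{|V|-k}$. Apply (P2) with $q\le\rho M^k/N$. Then use (P1) to raise each of the at most $M^k$ means to $\rho$, at a cost of at most $\rho pM$ each. □

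We call this a *layer* over $V$ with *arity* $k$ and *rate* $\rho$. Suppose $k$, $\log M$ and the length of $\rho$ are polynomial. Then the error can be made exponentially small by choosing first $p$ and then $N$, both of polynomial length. Every condition on $N$ is a lower bound, so one $N$ serves all layers.

Write $\langle L\rangle$ for $\exists r.(V\wedge L)$. To *require* labels $L_1,\dots,L_m$ is to define the new table as $W\wedge\langle L_1\rangle\wedge\dots\wedge\langle L_m\rangle$. Its rows are the elements of $W$ whose successors jointly carry all these labels. To *copy* $L$ is to give the new table the label $\langle L\rangle$, which we again call $L$.

The first table can carry any labels that a circuit can compute.

**Lemma 3** *Let a Boolean circuit have an acceptance wire and further output wires, and let $\Omega\subseteq\{0,1\}^\ell$ be its set of accepted inputs. Given rationals $\lambda,\varepsilon\in(0,1]$, one can compute in polynomial time a bound $N_0$ and, for any $N\ge N_0$, an $\mathsf{EL}$ network with the following table. Up to error $\varepsilon$, the table consists of independent $\mathrm{Poisson}(\lambda)$ numbers of rows for the inputs $u\in\Omega$, and the labels of a row for $u$ are the outputs on $u$.*

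*Proof.* Assume gates have fan-in at most two. Add a one-wire gate that forces the acceptance wire to be $1$, and a vacuous one-wire gate on each input. Form one *group* for each wire and each gate. The group of wire $e$ has two *types*, $(e,0)$ and $(e,1)$. The types of a gate are the assignments to its incident wires that it allows. Say there are $k$ groups and $t$ types.

Introduce one *item* for each group, covered by all the types of that group. For each gate $g$, incident wire $e$ and bit $b$, introduce also an item $(g,e,b)$. It is covered by $(e,b)$ and by the types of $g$ that give $e$ the value $1-b$.

Let $\mu$ be a large integer and $\delta=\mu^{-2}$. Take a root $V$ of probability $\mu/(N\delta^{t-1})$ and, for each type $\tau$, a root $Z_\tau$ of probability $\delta$. For $y\in V$, let $D(y)$ be the set of types $\tau$ for which $Z_\tau(y)$ is false. For a set $F$ of types, the conjunction
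$$\Lambda_F=V\wedge\bigwedge_{\tau\notin F}Z_\tau$$
holds at $y\in V$ exactly when $D(y)\subseteq F$. The label of an item is $\Lambda_F$, where $F$ is the set of types that cover it.

The expected number of $y\in V$ with $D(y)=\emptyset$ is $1/\mu$. The number with $D(y)=\{\tau\}$ is binomial with mean $\mu(1-\delta)$, and $\mathbb E|V|=\mu^{2t-1}$. By the inequalities of Markov and Chebyshev, the following hold except with probability $O(t\mu^{-1/3})$:

- no $D(y)$ is empty;
- each singleton occurs $\mu(1\pm2\mu^{-1/3})$ times;
- $|V|\le\mu^{2t}$.

Add a layer of arity $k$ and rate $\lambda/\mu^k$ that requires all item labels. As no $D(y)$ is empty, each $y$ carries at most one group item. So a new row has exactly $k$ successors, one for each group, each with $D(y)$ inside its group.

Only the successors for $g$ and for $e$ can carry $(g,e,0)$ or $(g,e,1)$, and neither can carry both. So each carries one of the two, which means that all types in their two sets $D(y)$ give $e$ the same value. Consequently every $D(y)$ is a singleton, and the $k$ types spell the computation of the circuit on some $u\in\Omega$. Conversely, any $k$ successors that spell such a computation carry all items. Define the label of an output wire $e$ as $\langle\Lambda_{\{(e,1)\}}\rangle$.

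Distinct inputs correspond to disjoint families of $k$-subsets of $V$, each of size $\mu^k(1\pm2\mu^{-1/3})^k$. So the numbers of rows are independent Poisson variables with means $\lambda(1\pm O(k\mu^{-1/3}))$. By (P1), the total error is $O((t+2^\ell k)\mu^{-1/3})$ plus the error of the layer. A suitable $\mu$ has polynomial length. □

**Growing the tree** One difficulty remains. Each level of the tree doubles the relative fluctuation in the numbers of rows. If the oracle bits affected those numbers, the fluctuations would destroy the computation. So we let the oracle affect only a truth label, through successors that a row does not need in order to be a row.

**Theorem 3** *$\mathsf{APX}^0(\mathsf{EL})$ and $\mathsf{APX}^+(\mathsf{EL})$ are $\mathsf{AlmostPSPACE}$-complete.*

*Proof.* Membership follows from Theorem 1 and Proposition 1. For hardness without evidence, take a positive $\Phi$ from Lemma 1, with $n$ quantifiers and addresses of length $\kappa$. Set
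$$h=n+2\kappa+32,\quad \eta=4^{-h},\quad d=n+3h,\quad \xi=4^{-d-c},\quad \nu=\xi^{-3},$$
where $c$ is a sufficiently large absolute constant. Append $3h$ dummy existential quantifiers to $\Phi$. Its leaves are now indexed by $z\in\{0,1\}^d$, and $\mathrm{leaf}(z)$ depends only on the first $n$ bits. We put $z_0=0$.

By Chebyshev's inequality, if $\theta\ge\nu/2$, then a Poisson variable with mean at most $4\theta$ is within $\xi\theta$ of its mean except with probability $8\xi$. We use this $O(2^d)$ times, so all these estimates hold except with probability $O(4^{-c})$. They also give exponential bounds on the sizes of all tables. We may therefore take the errors from Lemmas 2 and 3 to total $O(4^{-c})$; Step 3, where $p$ is prescribed, is checked separately.

*Step 1: the base table.* Apply Lemma 3, with $\lambda$ within $2^{-\kappa-10}$ of $\ln2$, to a circuit whose accepted inputs are of four kinds.

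| Kind | Number of inputs | Labels |
|---|---|---|
| source for $a\in\{0,1\}^\kappa$ | $1$ for each $a$ | $J_1,J_2$; $L_{i,a_i}$ for $1\le i\le\kappa$ |
| booster | $\nu^5$ | $J_3,J_4$ |
| checker for $z\in\{0,1\}^d$ | $\nu$ for each $z$ | $J_1,J_3,\mathit{Chk}$; $K_{j,i,z_i\oplus z_j}$ for $0\le i<j\le d$; $L$-labels as below |
| partner | $\nu$ | $J_2,J_4$ |

The $L$-labels are $L_*$ and the $L_{i,b}$, for $1\le i\le\kappa$ and $b\in\{0,1\}$. A checker for $z$ carries all of them if $\mathrm{leaf}(z)=1$, and none if $\mathrm{leaf}(z)=0$. If $\mathrm{leaf}(z)=R(a)$, it carries $L_*$ and the labels $L_{i,1-a_i}$.

Let $m_a$ be the number of source rows for $a$, and *define* $R(a)=[m_a\ge1]$. This oracle is uniform up to error $2^{-10}$. Except with probability $2^{-10}$ we have $\sum_am_a\le2^{\kappa+10}$. There are $\lambda\nu^5(1\pm\xi)$ booster rows, $\lambda\nu(1\pm\xi)$ partner rows, and $\lambda\nu(1\pm\xi)$ checker rows for each $z$.

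*Step 2: replication.* Add a layer of arity $2$ and rate $1/(\lambda^2\nu)$ that requires $J_1,\dots,J_4$ and copies all labels. A new row joins either a source with a booster, or a checker with a partner. We again call these rows sources and checkers.

There are now $\nu(1\pm O(\xi))$ checkers for each $z$. There are $m_a\sigma(1\pm O(\xi))$ sources for each $a$, where $\sigma=\nu^4/\lambda$. In particular, an address has at least $\sigma/2$ sources if $R(a)=1$ and none otherwise, and there are at most $2^{\kappa+11}\sigma$ sources in all.

*Step 3: the leaves.* Let $V$ be the table from Step 2. Add a layer over $V\wedge\mathit{Chk}$ with arity $1$, rate $1$ and role probability $p=\eta/\sigma$. There are at most $2^{d+1}\nu$ checkers, so for large $N$ the error in Lemma 2 is $O(4^d/\nu^2)$. With $\langle\cdot\rangle$ referring to all of $V$, require $\mathit{Chk}$, copy the $K$-labels, and define
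$$T=\langle L_*\rangle\wedge\bigwedge_{i,b}\langle L_{i,b}\rangle .$$
Call a row *true* if it carries $T$, and *false* otherwise.

Each new row has exactly one checker successor, from which it inherits an index $z$. Its edges to sources are independent coins that play no part in making it a row. So the rows with index $z$ are independently true with some probability $q_z$. If $\mathrm{leaf}(z)$ is a constant, then $q_z$ equals that constant, since no source carries $L_*$.

If $\mathrm{leaf}(z)=R(a)$, the source successors must supply every $L_{i,a_i}$. One source for $a$ suffices, and otherwise at least two sources are needed. Hence
$$q_z\ge1-e^{-\eta/2}\ge\eta/4\ \text{ if }R(a)=1,\qquad q_z\le4^{\kappa+11}\eta^2\ \text{ if }R(a)=0.\tag{1}$$

Let $v_z$ be the vector of the numbers of true and false rows with index $z$, divided by $\nu$. Given the earlier tables, both numbers are Poisson, and so $\|v_z-(q_z,1-q_z)\|_1=O(\xi)$.

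*Step 4: the quantifiers.* For $j=d,\dots,1$, add a layer of arity $2$ and rate $1/\nu$. It requires $K_{j,i,b}$ for all $0\le i<j$ and both bits $b$, and copies the labels $K_{j',i,b}$ with $j'<j$. Its truth label is
$$\langle T\rangle\ \text{ if }Q_j=\exists,\qquad \langle T\wedge K_{j,0,0}\rangle\wedge\langle T\wedge K_{j,0,1}\rangle\ \text{ if }Q_j=\forall .$$

Suppose each row of the preceding table has an index in $\{0,1\}^j$ and the corresponding $K$-labels. Such a row carries exactly one of $K_{j,i,0}$ and $K_{j,i,1}$ for each $i$. So a new row has two successors, whose indices disagree on $z_i\oplus z_j$ for every $0\le i<j$. Taking $i=0$ shows that they differ in the last bit, and then they must agree in all other bits. Thus the indices are $w0$ and $w1$ for some $w\in\{0,1\}^{j-1}$, and every such pair qualifies. The new row carries the $K$-labels of index $w$. Its truth value is the disjunction or conjunction of those of its successors.

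Define $v_w$ as before. Put $q_w=q_{w0}q_{w1}$ if $Q_j=\forall$, and $q_w=1-(1-q_{w0})(1-q_{w1})$ if $Q_j=\exists$. Let $e_j$ be the maximum of $\|v_w-(q_w,1-q_w)\|_1$ over $w\in\{0,1\}^j$.

Given the preceding table, the entries of $\nu v_w$ are Poisson. The mean of $v_w$ is the image of the product measure $v_{w0}\otimes v_{w1}$ under the gate. So, as long as $e_j\le1$,
$$e_{j-1}\le2e_j+e_j^2+2\xi\le3e_j+2\xi .$$
By induction, every $e_j$ is $O(3^d\xi)=O(4^{-c})$.

We now compare $q_\emptyset$ with $\Phi(R)$. For $w\in\{0,1\}^n$, the value $q_w$ is the probability of a disjunction of $8^h$ independent copies of one leaf. By (1), if that leaf is true under $R$, then $1-q_w\le\exp(-2^h/4)$. If it is false, then $q_w\le2^{2\kappa+22-h}$. Both bounds are at most $2^{-n-10}$. Since $q_\emptyset$ is the probability that the original tree is true when its $2^n$ leaves are independent with probabilities $q_w$, a union bound gives $|q_\emptyset-\Phi(R)|\le2^{-10}$.

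*Step 5: the query.* For large $c$, the last table $V$ has at least $\nu/2$ true rows if $\Phi(R)=1$, and at most $\nu/200$ if $\Phi(R)=0$. Take a fresh role $r$ of probability $8/\nu$, and let $Q$ say that $\exists r.(V\wedge T)$ holds at element $1$. Then $Q$ has probability at least $1-e^{-4}$ in the first case and at most $0.04$ in the second.

For large $c$, all earlier errors total less than $0.05$. By Lemma 1, $\mathbb P(Q)\ge2/3$ on yes-instances and $\mathbb P(Q)\le1/3$ on no-instances. There are polynomially many relations, and $N$ and all assessments have polynomial length. □

Since $\mathsf{EL}\subseteq\mathsf{ALC}\subseteq\mathsf{FFFOL}$, we obtain:

**Corollary 1** *$\mathsf{APX}^0(\mathsf{ALC})$ is $\mathsf{AlmostPSPACE}$-complete, and $\mathsf{APX}^0(\mathsf{FFFOL})$ reduces to $\mathsf{APX}^0(\mathsf{EL})$. These problems are $\mathsf{PSPACE}$-hard, and they are solvable in polynomial space if and only if $\mathsf{AlmostPSPACE}=\mathsf{PSPACE}$ as promise classes.*

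## Negative Evidence and Dense Roles

**The effect of negative evidence** Proposition 1 fails for negative evidence, which can have doubly exponentially small probability. Conditioning on such evidence can force the population to solve an optimization problem.

**Theorem 4** *$\mathsf{APX}(\mathsf{EL})$ is $\mathsf{NEXP}$-hard, even when all evidence is negative and concerns a single element.*

*Proof.* We reduce from succinct 3SAT, which is $\mathsf{NEXP}$-complete (Papadimitriou and Yannakakis 1986). There are $K=2^n$ clauses. Given $c\in\{0,1\}^n$ and $j\in\{1,2,3\}$, a circuit returns the variable $v\in\{0,1\}^n$ and the sign $s$ of the $j$th literal of clause $c$.

As in Karp (1972), form a graph on the $3K$ pairs $(c,j)$, joining two pairs if they share a clause or have opposite literals. Independent sets have size at most $K$, and size $K$ is attained exactly when the formula is satisfiable.

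Give each vertex four *keys*, which are subsets of $I=\{0,\dots,n\}\times\{0,1\}$. Put $v_0=c_0=0$. The first key is $\{(i,v_i\oplus s)\}_i$. There is one further key for each pair of positions $j<j'$. It is $\{(i,c_i)\}_i$ at $(c,j)$, is $\{(i,1-c_i)\}_i$ at $(c,j')$, and is empty at the third position. Two vertices are adjacent exactly when, for some $h\le4$, their $h$th keys together cover $I$. No single key covers $I$.

Take a circuit with $G$ wires that accepts exactly the codes of vertices and outputs their keys. Set
$$\mu=6K+12,\qquad p=\frac1{200(K\mu)^4},\qquad N=3K\mu/p^2 .$$
The unary roots are $W$, $A$, and $X_e^0,X_e^1$ for each wire $e$. There are roles $r_1,\dots,r_4$ of probability $p$, and a role $u$ of probability $1$. To *forbid* $C$ is to observe that $\exists u.C$ is false at element $1$. The evidence has three parts.

1. Forbid $W\wedge X_e^0\wedge X_e^1$ for each $e$. Forbid also the conjunction of $W$ with each pattern of $X$'s that violates a gate or sets the acceptance wire to $0$.
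2. Forbid $(\exists u.W)\wedge(\exists u.A)$.
3. For each $h$, forbid $\bigwedge_{\iota\in I}\exists r_h.(W\wedge X^1_{e(h,\iota)})$, where wire $e(h,\iota)$ says that $\iota$ is in the $h$th key.

The query is $\exists u.W$ at element $1$.

Given part 1, the elements remain independent. An element of $W$ is either *complete*, in that it gives a value to every wire and so encodes a vertex, or it is *incomplete*. Give each $X_e^b$ odds $3^G\mu$. Choose the odds of $W$ so that encoding any given vertex is $\mu/N$ times as likely as lying outside $W$. There are at most $3^G$ incomplete patterns, each with fewer than $G$ true $X$'s. So being incomplete is at most $1/N$ times as likely as lying outside $W$. Give $A$ odds $(K-\frac12)\mu/N$.

Normalize weights so that the event $W=A=\emptyset$ has weight $1$. Let $Z_1$ and $Z_0$ be the weights of the worlds satisfying all the evidence with $W$ nonempty and empty, respectively. Then $\mathbb P(Q|\mathbf E)=Z_1/(Z_0+Z_1)$. For $0\le\theta\le3K\mu+1$ we have $N\ge\theta^2$, so $e^\theta/2\le(1+\theta/N)^N\le e^\theta$. Therefore
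$$\tfrac12e^{(K-1/2)\mu}\le Z_0\le e^{(K-1/2)\mu}.$$
In the worlds counted by $Z_1$, the set $A$ is empty.

Suppose the formula is unsatisfiable. If two elements encode adjacent vertices, each element independently violates part 3 with probability at least $p^2$. Such worlds contribute at most $e^{3K\mu+1}e^{-Np^2}=e$. In the remaining worlds the encoded vertices form one of at most $2^{3K}$ independent sets, each of size at most $K-1$. Hence
$$Z_1\le e+2^{3K}e^{(K-1)\mu+1}\le Z_0/2 .$$

Suppose the formula is satisfiable, and fix an independent set of size $K$. Consider the configurations where every element of $W$ encodes a vertex of this set. Before part 3 is imposed, they have weight at least $e^{K\mu}/2$. By Markov's inequality, at least half of this weight has $|W|\le2K\mu$. A violation of part 3 then needs an element with three successors in $W$ through one role, which has probability at most $4N(2K\mu p)^3\le1/2$. Removing the empty configuration, we get
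$$Z_1\ge e^{K\mu}/8-1\ge2Z_0 .$$
So $\mathbb P(Q|\mathbf E)$ is at most $1/3$ in the first case and at least $2/3$ in the second. □

**Dense roles** Call a network of description length $s$ *dense* if every role has probability $0$ or at least $1/s$. Unary roots may still be arbitrarily rare. In a dense network, almost certainly everyone has a successor in any large set, so only small sets matter.

We use two published algorithms that run in randomized polynomial time with an $\mathsf{NP}$ oracle. One counts the satisfying inputs of a circuit to inverse-polynomial relative error (Stockmeyer 1985). The other samples such an input uniformly, up to inverse-polynomial error (Jerrum, Valiant, and Vazirani 1986).

**Theorem 5** *For dense networks, $\mathsf{APX}^0(\mathsf{ALC})$ is $\mathsf{BPP}^{\mathsf{NP}}$-complete.*

*Proof.* For membership, we sample the queried atom, which we may take to be unary. Treat restrictions on roles of probability $0$ as false. Name subformulas so that each definition is either Boolean or of the form $\exists r.C$. Let $m\ge1$ bound the number of definitions of the second kind, and set $T=\lceil4s\ln(200mN)\rceil$.

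We reveal a random world gradually, keeping a list $X$ that initially holds the queried element. The *profile* of an element $x$ consists of its unary roots and the role atoms $r(x,y)$ with $y\in X$. We process the definitions in order and maintain four invariants.

- Each processed unary relation has a *surrogate*, which is a circuit on profiles.
- The profiles of listed elements are known.
- The profiles of unlisted elements are independent, each with the prior law conditioned on avoiding a set $F$ given by a circuit. Initially $F$ is empty.
- Role atoms pointing to unlisted elements have the prior law, independently of all profiles.

Boolean definitions just combine surrogates. For $\exists r.C$, let $\theta$ be the expected number of unlisted elements that satisfy the surrogate of $C$. An estimate of $\theta$ lets us enter one of two cases.

If $\theta\ge2T$, let the surrogate of $\exists r.C$ be the constant true. Except with probability $e^{-T/4}$, at least $T$ unlisted elements satisfy the surrogate of $C$. By the last invariant, every element then has a successor among them, except with probability $Ne^{-T/s}$. Together these probabilities are at most $1/(100m)$.

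If $\theta\le8T$, reveal all unlisted elements that satisfy the surrogate of $C$. Their number is binomial, and their profiles are independent samples from the corresponding conditional law. Add them to $X$, add the surrogate to $F$, and extend all profiles with the edges to the new elements, which are fresh coins. The surrogate of $\exists r.C$ is now the disjunction of $r(x,y)$ over the listed $y$ that satisfy the surrogate of $C$. Abort if more than $800mT$ elements are revealed, which has probability at most $1/(100m)$.

By induction, the process finishes with all surrogates correct except with probability $1/50$. The list and the circuits have polynomial size, and by symmetry the names of listed elements are irrelevant.

To implement the process, encode each rational coin by a uniform integer below its denominator. Then $\theta$ is the number of unlisted elements times a ratio of two circuit counts, and the new profiles are projections of uniform satisfying inputs of a circuit. A relative error $\varepsilon$ in $\theta$ changes the binomial law by at most $8T\varepsilon$, and the binomial probabilities up to $800mT$ can be computed to polynomially many bits. So the two algorithms above sample the queried atom up to error $1/20$. Repetition decides the promise problem.

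For hardness, write a $\mathsf{BPP}^{\mathsf{NP}}$ computation with error at most $1/10$ as a circuit. It has fair coins, Boolean gates, and gates $\exists w\in\{0,1\}^k:\phi(w,\text{earlier gates})$. Let $u$ be a role of probability $1$, and let $A_1,\dots,A_k$ be roots of probability $1/2$.

Represent each gate by a unary relation that has the same value at all elements. A coin is $\exists u.B$, for a fresh root $B$ of probability $\lambda/N$ with $\lambda$ close to $\ln2$. An oracle gate is $\exists u.\phi(A_1,\dots,A_k,\text{earlier gates})$. For suitable $\lambda$ and $N$ of polynomial length, up to error $1/10$ the coins are fair and all $2^k$ patterns of the $A_i$ occur. □

**Discussion** The table collects our results. Entries denote completeness unless marked otherwise, and a dash marks a case we have not examined.

| $\mathcal L$ | $\mathsf{APX}^0$ | $\mathsf{APX}^+$ | $\mathsf{APX}$ |
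|---|---|---|---|
| $\mathsf{DLDiet}$ | $\mathsf{BPP}$ | – | – |
| dense $\mathsf{ALC}$ | $\mathsf{BPP}^{\mathsf{NP}}$ | – | – |
| $\mathsf{EL}$ | $\mathsf{AlmostPSPACE}$ | $\mathsf{AlmostPSPACE}$ | $\mathsf{NEXP}$-hard |
| $\mathsf{ALC}$, $\mathsf{FFFOL}$ | $\mathsf{AlmostPSPACE}$ | $\mathsf{NEXP}$-hard | $\mathsf{NEXP}$-hard |
| $\mathsf{MF}$ | $\mathsf{AlmostPSPACE}$ | – | – |

The first line holds because a $\mathsf{DLDiet}$ query is an arbitrary Boolean circuit over independent coins, with biases of the form $\alpha$ or $1-(1-\alpha)^N$. Positive evidence is $\mathsf{NEXP}$-hard for $\mathsf{ALC}$ because a definition can negate each observation in Theorem 4. Theorem 5 shows that the sparse roles in Theorem 3 cannot be avoided unless $\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathsf{NP}}$.

## Conclusion

We have determined the complexity of approximate inference without evidence when the domain size is written in binary. From $\mathsf{EL}$ up to full first-order logic, it is polynomial space with a random oracle. A polynomial-space algorithm for $\mathsf{EL}$ networks would therefore derandomize that whole class. Restricting $\mathsf{EL}$ to positive evidence keeps it in the same class, while negative evidence makes it $\mathsf{NEXP}$-hard.

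Two classifications remain open. We have no matching upper bound for $\mathsf{EL}$ with negative evidence. And for dense $\mathsf{EL}$ networks without evidence we have only the upper bound $\mathsf{BPP}^{\mathsf{NP}}$, so in that setting the absence of negation may still lower the complexity.
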